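\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bW}{\bm{W}}

\title{Optimal Deep Mamba Is Truncated Online Gradient Descent\\ in In-Context Linear Regression}
\author{Claude}
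\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One trained Mamba layer is known to perform in-context linear regression by averaging label-weighted inputs. What a deep Mamba network with gates and MLPs can achieve has remained open. We determine its optimal risk at every depth. For $N$ noiseless Gaussian examples in dimension $d$, with $N$ proportional to $d$ and a recurrent state of $o(d^2)$ bits, the smallest normalized risk of $L$ layers is
\[
(1+o(1))\Big(\sum_{k=0}^{L}\frac{(N/d)^k}{k!}\Big)^{-1}.
\]
The lower bound uses no complexity assumption. It allows selective gates, convolutions, normalization and MLPs of any size. It is attained by a plain stack with $d$ state coordinates per layer, trained end to end by gradient descent from an aligned initialization. The trained stack computes online gradient descent truncated at degree $L$. Consequently no subquadratic amount of state replaces one layer, and matching a single delta-rule layer requires depth about $N/d$. For state size $d^{2-\varepsilon}$, the law extends to $N\le d^{1+\varepsilon/(2L+3)}$, and for $L\ge2$ it fails at $N=d^{1+7\varepsilon}$.
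\end{abstract}

\section{Introduction}

Mamba \citep{gu2024} replaces attention with a linear recurrence whose diagonal transition is selected by the layer's input. The whole prompt must pass through a small state. A basic question is which learning algorithms such a model can run in context, and at what cost in depth and state. Linear regression is the standard test case for questions about in-context learning (ICL) \citep{garg2022,zhang2024}.

\citet{jiang2025} analyzed the training of one Mamba layer with a fixed gate on this task. Their layer converges to a moving average of the vectors $y_t\bx_t$, which they interpret as a variant of online gradient descent. They leave open the behavior of several layers and of components such as MLPs.

There is a large gap for these components to close. Online gradient descent multiplies $\bx_t$ by the \emph{residual} $y_t-\bx_t^\top\bw_{t-1}$, and its normalized risk after $N$ examples is about $e^{-N/d}$. A moving average has risk of order $d/N$. A Mamba layer cannot consult its own state to form a residual, but the layer above it can. Nonlinear networks between the layers might also implement algorithms that have nothing to do with gradients.

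We show that the answer is the exponential series cut off at the depth,
\[
\exp_L(x):=\sum_{k=0}^{L}\frac{x^k}{k!}.
\]
Our contributions are the following.
\begin{itemize}
\item We prove that every $L$-layer Mamba with subquadratic state has normalized risk at least $(1-o(1))/\exp_L(N/d)$. The maps between recurrent layers are unrestricted apart from a bound on their size and sensitivity, which enters logarithmically.
\item We prove that gradient descent on all layers of a simple stack converges exponentially fast to a network attaining this bound, and we identify the algorithm it learns.
\item We deduce a strict depth hierarchy and a separation between deep Mamba and one delta-rule layer. Both hold on the ordinary Gaussian task distribution.
\item We show that restrictions on both the state and the prompt length are necessary.
\end{itemize}

\section{Related Work}

\paragraph{In-Context Learning}
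One linear attention layer optimally performs one preconditioned gradient step \citep{ahn2023,mahankali2024,zhang2024}. \citet{gatmiry2024} and \citet{bordelon2025} study depth for non-causal linear attention. \citet{li2025} relate gated linear attention to weighted gradient descent, and \citet{arda2026} compare attention and state-space models through Bayes regret.

The closest precursor of our construction is due to \citet{ding2024}. For a particular choice of weights, they show that causal linear attention approaches online gradient descent as the depth tends to infinity. We find the optimum at each finite depth, and prove that other weights and nonlinearities cannot improve on it with subquadratic state.

\paragraph{Theoretical Understanding of SSMs}
Known limitations of state-space models (SSMs) include circuit and state-tracking bounds \citep{merrill2024,grazzi2025}. \citet{zubic2026} simulate multi-layer SSMs by a forward communication protocol and obtain a depth hierarchy for composition tasks; \citet{chen2024} use a related model for Transformers. Our first step, Lemma~\ref{lem:reduction}, is a version of this simulation with rounding and convolutions. The new part is the exact asymptotic value of the resulting communication problem for regression.

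\paragraph{Memory-Bounded Regression}
Building on \citet{raz2016}, \citet{sharan2019} proved a memory--sample tradeoff for Gaussian regression; see also \citet{dagan2019}. Two recent preprints \citep{openai2026a,openai2026b} show that $o(d^2)$ bits of memory require $\Omega(d\log(1/\epsilon))$ examples for accuracy $\epsilon$. The second conditions each batch on its observed projection and tracks a residual sphere, a device that we also use. These bounds apply to online gradient descent itself, so they cannot separate it from Mamba or distinguish one depth from another.

\section{Problem Setup}

\paragraph{Data Model.}
The vectors $\bw,\bx_1,\dots,\bx_N,\bx_q$ are independent $\mathcal N(0,\bI_d)$. The labels are $y_t=\bw^\top\bx_t$ and $y_q=\bw^\top\bx_q$. The model reads the tokens $\bm e_t=(\bx_t,y_t)$ in order, then reads $\bx_q$ and outputs $\hat y_q$. Its normalized risk is
\[
\Risk=\frac1d\,\E(\hat y_q-y_q)^2 .
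\]
The zero predictor has risk $1$. The loss of \citet{jiang2025} equals $d\Risk/2$.

\paragraph{Mamba Model.}
A \emph{stack} of depth $L$ and window $R$ has states $\bh_t^l\in\mathbb C^{m_l}$ for $l\in[L]$, and computes
\begin{equation}\label{eq:stack}
\begin{gathered}
\bh^l_t=\bm a^l_t\odot\bh^l_{t-1}+\bm b^l_t,\qquad
(\bm a^l_t,\bm b^l_t)=F^l_t\big(\bm e_{t-R:t},\,\bh^{1:l-1}_{t-R:t}\big),\\
\hat y_q=F^{\rm out}\big(\bx_q,\,\bm e_{N-R:N},\,\bh^{1:L}_{N-R:N}\big)\in\R .
\end{gathered}
\end{equation}
Here $\odot$ is the entrywise product, and tokens and states with index $t\le0$ are zero. The maps $F$ are measurable and always return gates with $\|\bm a\|_\infty\le1$. The total state dimension is $m=\sum_l m_l$.

This form covers Mamba, Mamba-2 \citep{dao2024} and gated linear attention, after flattening the states of all channels and heads. Selection, MLPs, normalization, residual connections and positional encodings are absorbed into the maps $F$. Convolutions of width $c$ give $R=L(c-1)$. The passage of the query through the network is absorbed into $F^{\rm out}$.

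\paragraph{State Size.}
One exact real number could encode the whole prompt, so precision must be counted. Call a prompt \emph{typical} if all entries of its tokens and query, and also $y_q$, are at most $d$ in absolute value. Let $\Lambda\ge3$ be such that, on every typical prompt:
\begin{enumerate}[label=(\roman*)]
\item $\|\bm b^l_t\|_\infty\le\Lambda$ for all $l,t$;
\item for every $\epsilon\le1$, moving the state arguments of any $F^l_t$ or $F^{\rm out}$ by at most $\epsilon$ from their actual values moves its output by at most $\Lambda\epsilon$, both in the sup norm.
\end{enumerate}
The \emph{size} of the stack is
\[
s=(R+1)\,L\,(m+d)\log(N\Lambda).
\]
A Mamba network of fixed depth and convolution width has $\Lambda=\mathrm{poly}(d)$ whenever its widths, weights, inverse normalization offsets and prompt length are polynomial in $d$. Its size is then $O((m+d)\log d)$.

\paragraph{Trained Model.}
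For the upper bound we stack one-channel layers with selective $\bm B_t=\bW_B\bx_t$ and $\bm C_t=\bW_C\bx_t$, no decay, and a one-step delay. Put $\Delta=1/(d+1)$, $u^0_t=y_t$ and $\bx_{N+1}=\bx_q$. Define
\begin{equation}\label{eq:trained}
\bh^l_t=\bh^l_{t-1}+\Delta\,u^{l-1}_t\,\bW_B^l\bx_t,\qquad
u^l_t=(\bW^l_C\bx_t)^\top\bh^l_{t-1},\qquad
\hat y_q=\sum_{l=1}^L c_l\,u^l_{N+1},
\end{equation}
where $\bW^l_B,\bW^l_C\in\R^{d_h\times d}$ and $d_h\ge d$. This is a stack with $R=1$ and $m=Ld_h$.

\paragraph{Training Algorithm.}
All parameters $\{\bW^l_B,\bW^l_C,c_l\}_{l\le L}$ are updated simultaneously by gradient descent on $\Risk$ with step size $\eta$. The initialization is \emph{aligned}: $c_l=0$ and $\bW_B^l=\bW_C^l=\bm O_l$, where each $\bm O_l$ is any matrix with orthonormal columns.

\section{Main Results}

\begin{assumption}\label{ass}
The dimension $d$ tends to infinity, and one of the following holds.
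\begin{enumerate}[label=(\arabic*)]
\item $N/d\to\alpha\in(0,\infty)$ and $s=o(d^2)$. The depth may depend on $d$.
\item $L$ and $\varepsilon\in(0,1)$ are fixed, $s\le d^{2-\varepsilon}$, and $d\le N\le d^{1+\varepsilon/(2L+3)}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Depth Law]\label{thm:lower}
Under Assumption~\ref{ass}, every sequence of stacks of depth $L$ satisfies
\[
\Risk\ \ge\ \frac{1-o(1)}{\exp_L(N/d)} .
\]
\end{theorem}

For the matching result, write $\tau_{t,l}=\sum_{k=0}^{l}\binom tk\Delta^k$.

\begin{theorem}[Training Attains the Law]\label{thm:train}
Let $1\le L\le N$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, gradient descent on \eqref{eq:trained} converges exponentially fast to parameters with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Prediction: $\hat y_q=\bx_q^\top\bw_N^L$, where $\bw_t^0=\bw_0^l=\bm0$, $\beta_t^l=\Delta\tau_{t-1,l-1}/\tau_{t,l}$, and
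\begin{equation}\label{eq:ogd}
\bw_t^l=(1-\beta^l_t)\,\bw_{t-1}^l+\beta^l_t\Big(\bw_{t-1}^{l-1}+\big(y_t-\bx_t^\top\bw_{t-1}^{l-1}\big)\bx_t\Big).
\end{equation}
\item Risk: $\Risk=1/\tau_{N,L}$. For $N$ and $L$ as in Assumption~\ref{ass}, this equals $(1+o(1))/\exp_L(N/d)$.
\item Size: $s=O(d\log d)$ when $L$ is fixed, $d_h=d$ and $N\le d^2$.
\end{enumerate}
\end{theorem}

Thus, at each fixed depth, a trained network of nearly linear size is asymptotically as accurate as every network allowed by Assumption~\ref{ass}.

\paragraph{The Learned Algorithm.}
In \eqref{eq:ogd}, level $l$ averages gradient steps taken from the iterates of level $l-1$. With $\bQ_t=\bI-\bx_t\bx_t^\top$, the error is
\begin{equation}\label{eq:trunc}
\bw-\bw^L_N=\frac1{\tau_{N,L}}\sum_{k=0}^{L}\Delta^k\sum_{t_1<\dots<t_k}\bQ_{t_k}\cdots\bQ_{t_1}\bw .
\end{equation}
Online gradient descent with step $1/(d+2)$ has error $(1+\Delta)^{-N}(\bI+\Delta\bQ_N)\cdots(\bI+\Delta\bQ_1)\bw$. Formula \eqref{eq:trunc} is this product, expanded, cut off at degree $L$ and renormalized. The two coincide when $L=N$.

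\paragraph{Compare with One Layer.}
The exact loss computed by \citet{jiang2025} gives $\Risk\to(1+\frac{2}{3\ln2}\alpha)^{-1}\approx(1+0.96\alpha)^{-1}$. By Theorem~\ref{thm:lower}, no gate or MLP takes one subquadratic layer below $(1+\alpha)^{-1}$. Depth helps much more. At $\alpha=4$, the optimal risks for $L=1,2,3,4$ are $0.200$, $0.077$, $0.042$ and $0.029$, and their limit is $e^{-4}\approx0.018$.

\paragraph{Compare with the Delta Rule.}
A delta-rule layer \citep{schlag2021} uses the non-diagonal recurrence $\bh_t=(\bI-\beta\bx_t\bx_t^\top)\bh_{t-1}+\beta y_t\bx_t$. With $d$ state coordinates and $\beta=1/(d+2)$, it runs online gradient descent and has risk $\Risk_{\rm delta}=(1+\Delta)^{-N}$.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In case (1), the optimal limiting risk at fixed depth $L$ is $e^{-\alpha}/\Pr(\mathrm{Poisson}(\alpha)\le L)$. In particular, $L+1$ layers of size $O(d\log d)$ outperform all $L$-layer stacks of size $o(d^2)$.
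\item In case (1), if $\Risk\le C\Risk_{\rm delta}$ for a constant $C\ge1$, then $\liminf L\ge\alpha-\sqrt{2\alpha\log C}$.
\item In case (2), let $c=\varepsilon/(2L+3)$ and $N=\lfloor d^{1+c}\rfloor$. Then $\Risk\ge(1-o(1))\,L!\,d^{-cL}$, while $\Risk_{\rm delta}=\exp(-(1-o(1))d^c)$.
\end{enumerate}
\end{corollary}

\paragraph{Necessity of the Restrictions.}
Quadratic state allows a model to solve the normal equations. A long prompt allows it to reuse a small state many times. Either breaks the law.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $N/d\to\alpha\in(0,\infty)$, one layer of size $O(d^2\log d)$ achieves $\Risk\to(1-\alpha)_+<e^{-\alpha}$.
\item Fix $L\ge2$ and $\varepsilon\in(0,1)$, and let $N=\lceil d^{1+7\varepsilon}\rceil$. There are $L$-layer stacks with $s\le d^{2-\varepsilon}$ and $\Risk=o(1/\exp_L(N/d))$.
\end{enumerate}
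\end{proposition}

\section{Proof Sketch}

This section states the three lemmas behind Theorem~\ref{thm:lower}. All proofs, including the training analysis, are in the appendix.

\paragraph{Technical Challenges.}
Counting bits gives no useful bound, because $O(d\log d)$ bits already describe $\bw$ accurately. Counting polynomial degree does not apply, because the maps $F$ are arbitrary. Instead we reveal a small subspace, chosen independently of the network, and show that the network knows almost nothing about $\bw$ outside it.

\subsection{Forward Protocols}

A \emph{forward protocol} has $K$ players and $L$ rounds. Player $j$ holds $Z_j=(\bm X_j,\bm X_j\bw)$, where the $\bm X_j$ are independent $n\times d$ standard Gaussian matrices. In round $l$ it publishes
\[
M_j^l=f_{j,l}\big(Z_j,\ (M_i^k)_{i<j,\ k<l}\big)
\]
for a measurable function $f_{j,l}$. The transcript $M$ takes values in a product of finite alphabets, of total cardinality at most $e^S$. The \emph{error} of the protocol is $\E\|\bw-\E[\bw\mid M]\|^2$.

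\begin{lemma}[Simulation]\label{lem:reduction}
Let $d$ be sufficiently large, $K\le N\le d^2$ and $K(R+1)\le d/2$. Every stack of depth $L$ yields an $L$-round forward protocol in some dimension $d'\in[d-K(R+1),d]$, with $n=\lceil N/K\rceil$, $S=C_0Ks$ and error at most $(\sqrt{d\Risk}+1)^2$. Here $C_0$ is an absolute constant.
\end{lemma}

This is the only use of diagonality. Over an interval of tokens, a layer acts on its incoming state by a diagonal affine map, which has a short description. The corresponding map for the delta rule is a dense $d\times d$ matrix.

\subsection{Information Outside the Ordered Krylov Space}

Let $\bP_j$ project onto the row space of $\bm X_j$. For $T=\{j_1<\dots<j_k\}\subseteq[K]$, put $\bz_T=\bP_{j_k}\cdots\bP_{j_1}\bw$, with $\bz_\emptyset=\bw$. Writing $\Pi$ for orthogonal projection, define
\[
\cK=\mathrm{span}\{\bz_T:1\le|T|\le L\},\qquad
G=\big((\bz_T)_{1\le|T|\le L},\ \Pi_{\cK}\bw,\ \|\bw\|\big),\qquad
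J=\sum_{k=0}^L\binom Kk .
\]
Given $G$, the component of $\bw$ orthogonal to $\cK$ has a uniformly random direction. Reducing its variance by a constant fraction costs $\Omega(d)$ nats of mutual information.

\begin{lemma}[Information Bound]\label{lem:info}
If $d\ge16$, $n\le d/8$, $J\le d/2$ and $4\le S\le d^2/64$, then every forward protocol satisfies
\[
\MI(\bw;M\mid G)\le3J\sqrt S .
\]
\end{lemma}

After the conditioning, all that a player has left is a random subspace orthogonal to the unknown direction. A two-copy inequality shows that $o(d^2)$ bits about this subspace reveal only $o(d)$ nats about the direction. An induction over players and rounds accounts for the dependence between messages.

\subsection{Distance to the Ordered Krylov Space}

\begin{lemma}[Distance Bound]\label{lem:dist}
Let $1\le n\le d/2$ and $\gamma=n/(d-n)$. There is a random variable $\omega\in[0,1]$ with $\E\omega\le3KJ/\sqrt n$ such that
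\[
\mathrm{dist}(\bw,\cK)^2\ \ge\ \frac{(1-\omega)\|\bw\|^2}{\sum_{k=0}^L\binom Kk\gamma^k}.
\]
\end{lemma}

For many small blocks, $K\gamma\approx N/d$ and the denominator approaches $\exp_L(N/d)$. The factor $1/k!$ comes from causality: any $k$ blocks can be composed in only one order.

\section{Conclusion}

With subquadratic state and a prompt of length proportional to the dimension, each Mamba layer contributes one term of the exponential series to the inverse risk. A simple trained stack attains this value, and gates, MLPs and additional subquadratic state do not improve it. The accuracy of online gradient descent is reached only in the limit of large depth.

\paragraph{Limitations}
The results concern noiseless isotropic Gaussian data with the query presented last. The training theorem uses population gradients and an aligned initialization, whereas the one-layer result of \citet{jiang2025} allows independent Gaussian initialization. We do not quantify its step size. The prompt length at which the law ends is located only between the exponents in Assumption~\ref{ass}(2) and Proposition~\ref{prop:sharp}(b). We report no experiments.

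\appendix

\section{Basic Calculations}

Logarithms are natural. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_{\mu'}g\le\KL(\mu'\|\mu)+\log\E_\mu e^{g}.
\end{equation}
If $\mu$ is uniform on the unit sphere of $\R^D$, then $\E_\mu e^{\bm u^\top\bv}\le e^{\|\bm u\|^2/(2D)}$. Taking $g(\bv)=\bm u^\top\bv$ with $\bm u=D\,\E_{\mu'}\bv$ gives
\begin{equation}\label{eq:sphere}
\|\E_{\mu'}\bv\|^2\le2\,\KL(\mu'\|\mu)/D .
\end{equation}

\subsection{A Two-Copy Inequality}

The next lemma is in the spirit of the subspace sampling theorem of \citet{klartag2011}. We prove the form that we need.

\begin{lemma}\label{lem:two}
Let $D\ge8$, $0\le k\le D/4$ and $2\le r\le D/4$. Let $\bv$ be uniform on the unit sphere of $\R^D$, and let $V$ be a uniform $k$-dimensional subspace of $\bv^\perp$. For every measurable $\varphi$ with values in $[0,1]$,
\[
\E\big[(\E[\varphi(V)\mid\bv])^2\big]\le e^{r}\,(\E\varphi(V))^{2-2/r}.
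\]
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Consider two laws for $\bm Y\in\R^{2k\times D}$. Under the null law its entries are independent standard Gaussians. Under the planted law we draw $\bv$, and then draw the rows independently from $\mathcal N(0,\bI-\bv\bv^\top)$.

Both laws are invariant under right multiplication by orthogonal matrices, so they agree conditionally on $\bm Y\bm Y^\top$. This matrix is Wishart with $D$ and $D-1$ degrees of freedom, respectively. Dividing the Wishart densities shows that the planted law has density
\[
f=\det(\bm Y\bm Y^\top)^{-1/2}\big/\,\E_{\rm null}\det(\bm Y\bm Y^\top)^{-1/2}
\]
with respect to the null law.

Let $V_1,V_2$ be the spans of the first and last $k$ rows. Under the planted law they are conditionally independent copies of $V$ given $\bv$. Under the null law they are independent, each with the marginal law of $V$. H\"older's inequality and $0\le\varphi\le1$ give
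\[
\E\big[(\E[\varphi(V)\mid\bv])^2\big]=\E_{\rm null}[\varphi(V_1)\varphi(V_2)f]\le(\E\varphi(V))^{2-2/r}\,\|f\|_r .
\]

It remains to bound $\|f\|_r$. Under the null law, Gram--Schmidt writes $\det(\bm Y\bm Y^\top)$ as a product of independent $\chi^2_\nu$ variables with $D-2k<\nu\le D$. Hence
\[
\log\|f\|_r=\sum_\nu\Big(\frac{g_\nu(r)}r-g_\nu(1)\Big),\qquad
g_\nu(u)=\log\frac{\Gamma((\nu-u)/2)}{2^{u/2}\,\Gamma(\nu/2)} .
\]
For $x\ge1$ we have $0\le(\log\Gamma)''(x)\le2/x$. On $[0,r]$ we have $\nu-u\ge D/4\ge2$, so $0\le g_\nu''\le4/D$. Since $g_\nu(0)=0$, it follows that $g_\nu(r)/r\le g_\nu'(0)+2r/D$ and $g_\nu(1)\ge g_\nu'(0)$. There are at most $D/2$ terms, so $\log\|f\|_r\le r$.
\end{proof}

\subsection{Conditioning on Projections}

A \emph{stage} is a vector $\lambda\in\{0,\dots,L\}^K$ with $\lambda_i\ge\lambda_j-1$ whenever $i<j$. Define
\[
M_\lambda=(M_j^l)_{j\in[K],\,l\le\lambda_j},\qquad
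\mathcal T_\lambda=\{T\subseteq[K]:T\ne\emptyset,\ |T|\le\lambda_{\max T}\},
\]
\[
\cK_\lambda=\mathrm{span}\{\bz_T:T\in\mathcal T_\lambda\},\qquad
G_\lambda=\big((\bz_T)_{T\in\mathcal T_\lambda},\ \Pi_{\cK_\lambda}\bw,\ \|\bw\|\big).
\]
The stage condition ensures that $M_\lambda$ contains every message on which its members depend. It also ensures that deleting the largest element of $T\in\mathcal T_\lambda$ leaves a member of $\mathcal T_\lambda$ or the empty set.

The stage $(L,\dots,L)$ gives $M$, $\cK$ and $G$. For $l\ge1$, let $[j,l]$ denote the stage $(l-1,\dots,l-1,l,0,\dots,0)$ with $l$ in position $j$. If $\lambda_j=l$, then $[j,l]\le\lambda$ entrywise, so $G_{[j,l]}$ is a function of $G_\lambda$.

The following lemma is the usual conditioning argument for matrix--vector queries, as in \citet{simchowitz2018}, applied to projections.

\begin{lemma}\label{lem:cond}
Fix a stage $\lambda$ and put $\cH_j=\mathrm{span}\{\bz_T:T\subseteq[j-1],\ |T|<\lambda_j\}$.
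\begin{enumerate}[label=(\alph*)]
\item Given $G_\lambda$, the vector $\bw-\Pi_{\cK_\lambda}\bw$ is uniform on a sphere of known radius, possibly zero, in $\cK_\lambda^\perp$.
\item Given $(\bw,G_\lambda)$, the $Z_j$ are independent. The row space of $\bm X_j$ is $\bP_j\cH_j\oplus V_j$, where $V_j$ is a uniform subspace of $(\cH_j+\bP_j\cH_j)^\perp$ of dimension $n-\dim\bP_j\cH_j$. Given its row space, $\bm X_j$ has its original conditional law.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rotating $\bw$ and all inputs together preserves their joint law and rotates every $\bz_T$. So the law of $\bw$ given $(\bz_T)_{T\in\mathcal T_\lambda}$ is invariant under the orthogonal maps that fix $\cK_\lambda$ pointwise.

(b) Condition on $\bw$ and reveal the $\bz_T$ in order of increasing $|T|$. Each step applies one $\bP_j$ to a known vector. We maintain the following invariant. The $\bP_j$ are conditionally independent. Each is known on the span of its past queries and answers, which it preserves. On the orthogonal complement of that span, it is a uniform projection of known rank.

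Consider the next query to $\bP_j$. Only its component $\bm u$ in the complement matters. The span of $\bm u$ and $\bP_j\bm u$ is preserved by $\bP_j$, and the answer determines $\bP_j$ there. The conditional law remains invariant under orthogonal maps of the complement that fix both vectors. Thus the restriction of $\bP_j$ to the remaining space is again uniform. The other projections are unaffected, which proves the invariant.

At the end, the queries to $\bP_j$ span $\cH_j$. Everything revealed is a function of $\bw$ and the row spaces, which gives the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Error of a protocol.}
Assume the hypotheses of Lemma~\ref{lem:info}. Write $\bw=\Pi_\cK\bw+\mathrm{dist}(\bw,\cK)\,\bv$, with $\bv=\bm0$ if the distance is zero. Let $\bar\bv=\E[\bv\mid M,G]$. Since $\dim\cK^\perp\ge d/2$, Lemma~\ref{lem:cond}(a), \eqref{eq:sphere} and Lemma~\ref{lem:info} give
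\[
\E\|\bar\bv\|^2\le\frac4d\,\MI(\bw;M\mid G)\le\frac{12J\sqrt S}{d}.
\]
Revealing $G$ cannot increase the error, so the error is at least $\E[\mathrm{dist}(\bw,\cK)^2(1-\|\bar\bv\|^2)]$.

Apply Lemma~\ref{lem:dist}. The variable $(1-\omega)(1-\|\bar\bv\|^2)$ lies in $[0,1]$, and $\E\big|\|\bw\|^2-d\big|\le\sqrt{2d}$. Also $\sum_{k\le L}\binom Kk\gamma^k\le\exp_L(K\gamma)$. Therefore
\begin{equation}\label{eq:finite}
\E\|\bw-\E[\bw\mid M]\|^2\ \ge\ \frac{d}{\exp_L(K\gamma)}\Big(1-\frac{12J\sqrt S}{d}-\frac{3KJ}{\sqrt n}-\sqrt{\frac2d}\Big).
\end{equation}
We use \eqref{eq:finite} in dimension $d'$ for the protocol of Lemma~\ref{lem:reduction}, so that $\gamma=n/(d'-n)$. Note that $R+1\le s/d$. In both cases below, the stated estimates also verify the hypotheses of the three lemmas for large $d$.

\paragraph{Case (1).}
Fix $K>8\alpha$. Then $d'/d\to1$, $J\le2^K$, $S=o(d^2)$ and $K\gamma\to\alpha_K:=\alpha/(1-\alpha/K)$. The bracket in \eqref{eq:finite} tends to $1$, so
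\[
\sqrt\Risk\ge\frac{1-o(1)}{\sqrt{\exp_L(K\gamma)}}-\frac1{\sqrt d}.
\]
Since $0\le\exp_L'\le\exp_L$, the function $\log\exp_L$ is $1$-Lipschitz on $[0,\infty)$ for every $L$. Moreover $\exp_L(N/d)\le e^{N/d}$ is bounded. Thus $\liminf\Risk\exp_L(N/d)\ge e^{\alpha-\alpha_K}$. Letting $K\to\infty$ proves the claim.

\paragraph{Case (2).}
Put $c=\varepsilon/(2L+3)$ and $K=\lceil(N/d)\log d\rceil=O(d^c\log d)$. Then $n\sim d/\log d$ and $K(R+1)/d\le Kd^{-\varepsilon}\to0$. Since $J\le(K+1)^L$,
\[
\frac{J\sqrt S}{d'}=O\big(K^{L+1/2}d^{-\varepsilon/2}\big)\to0,\qquad
\frac{KJ}{\sqrt n}=O\Big(K^{L+1}\sqrt{\frac{\log d}{d}}\Big)\to0 .
\]
We have $K\gamma=(1+o(1))N/d$, and $L$ is fixed, so $\exp_L(K\gamma)=(1+o(1))\exp_L(N/d)$. Finally $\exp_L(N/d)=O(d^{cL})=o(d)$, so the term $1/\sqrt d$ is again negligible. \qed

\section{Complete Proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\paragraph{Public examples.}
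Cut $[N]$ into $K$ nonempty consecutive intervals of length at most $n$. Call a position \emph{public} if it is among the last $R+1$ positions of its interval. Let $V_0$ be the span of the public inputs, and let $d'=d-\dim V_0$, which is almost surely constant.

Condition on the public inputs and on the projections onto $V_0$ of $\bw,\bx_1,\dots,\bx_N$. This \emph{public information} fixes the public tokens. The components of $\bw$ and of the other inputs in $V_0^\perp\cong\R^{d'}$ remain independent standard Gaussians. Each non-public token is now equivalent to one regression example in $\R^{d'}$. Give player $j$ the examples from interval $j$, padded to $n$ with unused independent examples.

\paragraph{Messages.}
Set $H=2(N\Lambda)^3$ and $\xi=(2H)^{-L-1}$. We define approximate states $\tilde\bh^l_t$ by induction on $l$.

In round $l$, player $j$ evaluates $F^l_t$ on the approximate lower states at each position $t$ of its interval, obtaining $(\tilde{\bm a}_t,\tilde{\bm b}_t)$. It composes these updates into the map $\bh\mapsto\bm A_t\odot\bh+\bm B_t$ from the start of the interval to position $t$. It clips the entries of $\bm B_t$ to modulus $2N\Lambda$. It then rounds all real and imaginary parts toward zero to multiples of $\xi/2$, obtaining $(\hat{\bm A}_t,\hat{\bm B}_t)$ with $\|\hat{\bm A}_t\|_\infty\le1$. Define
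\[
\tilde\bh^l_t=\hat{\bm A}_t\odot\tilde\bh^l_{\rm in}+\hat{\bm B}_t ,
\]
where $\tilde\bh^l_{\rm in}$ is the approximate state at the end of the previous interval, or zero for $j=1$. The message $M^l_j$ lists $(\hat{\bm A}_t,\hat{\bm B}_t)$ at the public positions of interval $j$. Computing it does not require $\tilde\bh^l_{\rm in}$.

The round-$k$ messages of the players before $j$ determine $\tilde\bh^k_t$ at all public positions before interval $j$. These include the $R+1$ positions immediately before it. Hence player $j$ can compute its round-$l$ message from its own data and $(M_i^k)_{i<j,k<l}$, as required. The transcript contains at most $2K(R+1)m$ complex numbers, each of $O(L\log(N\Lambda))$ bits. So we may take $S=C_0Ks$.

\paragraph{Accuracy.}
Fix a typical prompt. Let $\epsilon_l$ be the largest sup-norm error of the approximate states in layers $1,\dots,l$, with $\epsilon_0=0$. Suppose $\epsilon_{l-1}\le1$. The coefficients $(\tilde{\bm a}_t,\tilde{\bm b}_t)$ then have error at most $\Lambda\epsilon_{l-1}$. In particular $\|\tilde{\bm b}_t\|_\infty\le2\Lambda$, and clipping has no effect.

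The true states are bounded by $N\Lambda$, and all gates have modulus at most $1$. Run the perturbed recurrence through one interval from the true incoming state. Each step adds at most $(N\Lambda+1)\Lambda\epsilon_{l-1}$ to the error. Rounding adds at most $(N\Lambda+1)\xi$, and the error in the incoming state is not amplified. Summing over at most $N$ intervals gives
\[
\epsilon_l\le N(N\Lambda+1)(N\Lambda\epsilon_{l-1}+\xi)\le H(\epsilon_{l-1}+\xi).
\]
By induction, $\epsilon_l\le(2H)^l\xi\le1/(2H)$ for $l\le L$.

Let $\tilde y$ be the value of $F^{\rm out}$ on the approximate states, clipped to $[-d,d]$. On typical prompts, $|\tilde y-y_q|\le|\hat y_q-y_q|+1/2$. Since $\E e^{\pm y_t/2}=(4/3)^{d/2}$, we have $\Pr(|y_t|>d)\le2e^{-d/3}$. With $N\le d^2$, a union bound shows that atypical prompts have probability at most $e^{-d/4}$ for large $d$. As $\E y_q^4=O(d^2)$, Cauchy--Schwarz gives
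\[
\big(\E(\tilde y-y_q)^2\big)^{1/2}\le\sqrt{d\Risk}+1 .
\]
The prediction $\tilde y$ is a function of $\bx_q$, $M$ and the public information, and $\bx_q$ is independent of $\bw$ and the examples. Therefore $\E(\tilde y-y_q)^2$ is at least the expected trace of the conditional covariance of $\bw$ given $M$ and the public information. This is the error of the protocol, averaged over the public information. Fix a value of that information whose error is at most the average. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

\paragraph{Factorizing the transcript.}
For a candidate transcript $\bm m$, let $C_{j,l}(\bm m)$ be the set of inputs on which player $j$ sends $m_j^1,\dots,m_j^l$ when it receives the messages prescribed by $\bm m$. This set depends only on the part of $\bm m$ in stage $[j,l]$. Induction over rounds shows that, for every stage $\lambda$,
\begin{equation}\label{eq:rect}
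M_\lambda=\bm m\quad\Longleftrightarrow\quad Z_j\in C_{j,\lambda_j}(\bm m)\ \text{ for all $j$ with }\lambda_j\ge1 .
\end{equation}
As $\bm m$ varies, these product sets partition the space of all input tuples.

Let $\mathsf P_{j,l}$ be the law of $Z_j$ given $(\bw,G_{[j,l]})$, and let $\mathsf Q_{j,l}$ be its law given $G_{[j,l]}$. The description of the law of $Z_j$ in Lemma~\ref{lem:cond}(b) depends on $\lambda$ only through $\lambda_j$. Hence
\[
\Pr(M_\lambda=\bm m\mid\bw,G_\lambda)=\prod_{j:\lambda_j\ge1}\mathsf P_{j,\lambda_j}(C_{j,\lambda_j}(\bm m)).
\]
Write $C_{j,l}=C_{j,l}(M)$ for the realized set, and define
\[
\mathsf D_{j,l}=\E\log\frac{\mathsf P_{j,l}(C_{j,l})}{\mathsf Q_{j,l}(C_{j,l})},\qquad\mathsf D_{j,0}=0 .
\]
By \eqref{eq:rect}, $\mathsf Q_{j,l}(C_{j,l})$ is at least the conditional probability, given $G_{[j,l]}$, of the realized value of $M_{[j,l]}$. Conditional entropy is at most $S$, so
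\begin{equation}\label{eq:entropy}
0\le\E\log\frac1{\mathsf Q_{j,l}(C_{j,l})}\le S .
\end{equation}
The same argument applies to $\mathsf P_{j,l}$. Thus every $\mathsf D_{j,l}$ is finite.

Because the product sets form a partition, $\bm m\mapsto\prod_{j:\lambda_j\ge1}\mathsf Q_{j,\lambda_j}(C_{j,\lambda_j}(\bm m))$ is a probability distribution. It depends only on $G_\lambda$. Conditional mutual information is at most the expected divergence from any such reference distribution, so
\begin{equation}\label{eq:sum}
\MI(\bw;M_\lambda\mid G_\lambda)\le\sum_{j=1}^K\mathsf D_{j,\lambda_j}.
\end{equation}

\paragraph{Bounding one factor.}
Take $\lambda=[j,l]$. For this stage,
\[
\cH_j+\bP_j\cH_j=\cK_\lambda+\R\bw .
\]
Condition on $G_\lambda$ and let $\mu$ be the conditional law of $\bw$. We claim that every fixed set $C$ with $\mathsf Q_{j,l}(C)>0$ satisfies
\begin{equation}\label{eq:moment}
\E_\mu\Big(\frac{\mathsf P_{j,l}(C)}{\mathsf Q_{j,l}(C)}\Big)^2\le e^r\,\mathsf Q_{j,l}(C)^{-2/r},\qquad r=\sqrt S .
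\end{equation}
If $\bw\in\cK_\lambda$, then $\mu$ is a point mass and the left side equals $1$.

Otherwise let $\bv$ be the direction of $\bw-\Pi_{\cK_\lambda}\bw$. By Lemma~\ref{lem:cond}, $\bv$ is uniform on the unit sphere of $\cK_\lambda^\perp$, and $V_j$ is a uniform subspace of $\cK_\lambda^\perp\cap\bv^\perp$ of known dimension at most $n$. Moreover, $Z_j$ can be generated from $V_j$ and $G_\lambda$ without knowing $\bv$. Indeed, $G_\lambda$ determines $\bP_j\cH_j$, the matrix $\bm X_j$ is drawn given its row space $\bP_j\cH_j\oplus V_j$, and the labels are $\bm X_j\bw=\bm X_j\bz_{\{j\}}$.

Thus $\mathsf P_{j,l}(C)=\E[\varphi(V_j)\mid\bv]$ and $\mathsf Q_{j,l}(C)=\E\varphi(V_j)$ for one function $\varphi$ with values in $[0,1]$. The ambient dimension is $D\ge d-J\ge d/2$, so $n\le D/4$ and $r\le D/4$. Lemma~\ref{lem:two} proves \eqref{eq:moment}.

\paragraph{Induction.}
Keep $\lambda=[j,l]$ and condition also on $M_\lambda$, which fixes $C_{j,l}$. Apply \eqref{eq:dv} with $\mu'$ the resulting posterior of $\bw$ and $g=2\log(\mathsf P_{j,l}(C_{j,l})/\mathsf Q_{j,l}(C_{j,l}))$. Averaging, and using \eqref{eq:moment}, \eqref{eq:entropy} and \eqref{eq:sum}, we obtain
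\[
2\mathsf D_{j,l}\le\MI(\bw;M_\lambda\mid G_\lambda)+r+\frac{2S}r
\le\mathsf D_{j,l}+\sum_{i<j}\mathsf D_{i,l-1}+3\sqrt S .
\]
Hence $\mathsf D_{j,l}\le3\sqrt S+\sum_{i<j}\mathsf D_{i,l-1}$.

Let $J_{j,l}$ count the sets $T$ with $\max T=j$ and $|T|\le l$. Then $J_{j,0}=0$ and $J_{j,l}=1+\sum_{i<j}J_{i,l-1}$. By induction, $\mathsf D_{j,l}\le3\sqrt S\,J_{j,l}$. Since $\sum_jJ_{j,L}=J-1$, applying \eqref{eq:sum} to $(L,\dots,L)$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dist}}

Put $\delta=n/d$, $\bm E_j=\bP_j/\delta-\bI$ and $\bm U_j=-\sqrt\gamma\,\bm E_j$. For $T=\{j_1<\dots<j_k\}$, let $\bm\zeta_T=\bm U_{j_k}\cdots\bm U_{j_1}\bw$. All sets in this proof have at most $L$ elements.

\paragraph{A constraint on the coefficients.}
Substituting $\bP_j=\delta(\bI-\bm U_j/\sqrt\gamma)$ gives
\[
\bz_T=\delta^{|T|}\sum_{T'\subseteq T}(-1)^{|T'|}\gamma^{-|T'|/2}\bm\zeta_{T'} .
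\]
For $T\ne\emptyset$ we have $\sum_{T'\subseteq T}(-1)^{|T'|}=0$. So every vector in $\bw+\cK$ can be written as $\sum_Tc_T\bm\zeta_T$ with $\sum_Tc_T\gamma^{|T|/2}=1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:coef}
\sum_Tc_T^2\ge\Big(\sum_{k=0}^L\binom Kk\gamma^k\Big)^{-1}.
\end{equation}

\paragraph{Near orthogonality.}
Let $\mathcal S_j=\mathrm{span}\{\bm\zeta_T:T\subseteq[j-1]\}$ and $\omega_j=\|\Pi_{\mathcal S_j}\bm E_j\Pi_{\mathcal S_j}\|_{\rm op}$. From $\bP_j^2=\bP_j$ and $\gamma=\delta/(1-\delta)$ we get
\[
\bm U_j^2=\bI+\frac{1-2\delta}{1-\delta}\,\bm E_j .
\]
Since $\delta\le1/2$, all $\bm a,\bm b\in\mathcal S_j$ satisfy
\[
\|\bm a+\bm U_j\bm b\|^2\ge\|\bm a\|^2+\|\bm b\|^2-2\omega_j\|\bm a\|\|\bm b\|-\omega_j\|\bm b\|^2
\ge(1-2\omega_j)(\|\bm a\|^2+\|\bm b\|^2).
\]
A combination of the $\bm\zeta_T$ with $T\subseteq[j]$ has the form $\bm a+\bm U_j\bm b$, obtained by separating the sets that contain $j$. Induction on $j$ therefore gives
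\begin{equation}\label{eq:gram}
\Big\|\sum_Tc_T\bm\zeta_T\Big\|^2\ge\|\bw\|^2\prod_{j=1}^K(1-2\omega_j)_+\sum_Tc_T^2\ge(1-\omega)\|\bw\|^2\sum_Tc_T^2,
\end{equation}
where $\omega=\min\{1,2\sum_j\omega_j\}$.

The space $\mathcal S_j$ is independent of $\bP_j$ and has dimension at most $J$. In any fixed orthonormal basis, a diagonal entry of $\bP_j$ is $\mathrm{Beta}(n/2,(d-n)/2)$, with mean $\delta$ and variance at most $2\delta/d$. By $\bP_j^2=\bP_j$ and symmetry, an off-diagonal entry has second moment at most $\delta/(d-1)\le2\delta/d$. So each entry of $\bm E_j$ has second moment at most $2/n$.

Bounding the operator norm by the Frobenius norm gives $\E\omega_j\le J\sqrt{2/n}$, and hence $\E\omega\le3KJ/\sqrt n$. Combining \eqref{eq:coef} and \eqref{eq:gram} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:train} and Corollary~\ref{cor}}

\paragraph{The iterates stay aligned.}
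The prediction depends on the matrices only through $\bW^l=(\bW_C^l)^\top\bW_B^l$. The risk is unchanged when all $\bW^l$ are conjugated by the same orthogonal matrix.

Suppose $\bW^l_B=\bW^l_C=p_l\bm O_l$ for all $l$, so that $\bW^l=p_l^2\bI$. Then $\nabla_{\bW^l}\Risk$ commutes with every orthogonal matrix and equals $\chi_l\bI$ for a scalar $\chi_l$. The gradients in $\bW^l_B$ and $\bW^l_C$ both equal $\chi_lp_l\bm O_l$. So a gradient step preserves this form and sends $p_l$ to $(1-\eta\chi_l)p_l$. For such parameters,
\[
\hat y_q=\bx_q^\top\sum_{l=1}^L\kappa_l\bm f_l,\qquad
\kappa_l=c_l\prod_{k\le l}p_k^2,\qquad
\bm f_l=\Delta^l\sum_{t_1<\dots<t_l}\bx_{t_l}\bx_{t_l}^\top\cdots\bx_{t_1}\bx_{t_1}^\top\bw .
\]
The risk is therefore a quadratic function $\Phi(\bm\kappa)$.

\paragraph{The minimum of $\Phi$.}
Let $\bm f_0=\bw$, $\pi_k=\binom Nk\Delta^k$, and
\[
\bm q_k=\Delta^k\sum_{t_1<\dots<t_k}\bQ_{t_k}\cdots\bQ_{t_1}\bw=\sum_{l=0}^k(-1)^l\binom{N-l}{k-l}\Delta^{k-l}\bm f_l .
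\]
The $\bQ_t$ are independent, with $\E\bQ_t=\bm0$ and $\E\bQ_t^2=(d+1)\bI$. Products over different index sets are orthogonal in $L^2$, because some $\bQ_t$ occurs in exactly one of them. Thus $\E\,\bm q_k^\top\bm q_{k'}=d\pi_k\bm1\{k=k'\}$.

The change of coefficients from $(\bm f_l)$ to $(\bm q_k)$ is triangular and invertible, and the coefficient of $\bm f_0$ in $\bm q_k$ is $\pi_k$. Hence $\bw-\sum_l\kappa_l\bm f_l=\sum_{k=0}^L\sigma_k\bm q_k$, where $\bm\kappa\mapsto\bm\sigma$ is an affine bijection onto the hyperplane $\sum_k\pi_k\sigma_k=1$. In these coordinates,
\[
\Phi=\sum_{k=0}^L\pi_k\sigma_k^2 .
\]
Every $\pi_k$ is positive because $L\le N$, so $\Phi$ is $\mu$-strongly convex for some $\mu>0$. Its minimum is $1/\tau_{N,L}$, attained when every $\sigma_k=1/\tau_{N,L}$. The minimizer has the error \eqref{eq:trunc} and the coefficients
\begin{equation}\label{eq:kappa}
\kappa_l^*=(-1)^{l+1}\,\tau_{N-l,L-l}/\tau_{N,L}\in[-1,1].
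\end{equation}

\paragraph{Convergence.}
We use an approximate balancedness law of the kind studied by \citet{du2018}. Let
\[
\Psi_l=d\,p_l^2-\sum_{k\ge l}c_k^2 .
\]
Initially $\Psi_l=d$ and $\Risk=1$. The chain rule gives
\[
d\,p_l^2\chi_l=\sum_{k\ge l}\kappa_k\,\partial_k\Phi=\sum_{k\ge l}c_k\,\partial_{c_k}\Risk .
\]
So the terms linear in $\eta$ cancel, and one step changes $\Psi_l$ by at most $\eta^2\|\nabla\Risk\|^2$ in absolute value.

Let $\Omega$ be the set of parameters of the above form with $\Risk\le1$ and $d/2\le\Psi_l\le2d$ for all $l$. On $\Omega$ we have $p_l^2\ge1/2$, and $\bm\kappa$ is bounded by strong convexity. So the $c_l$ are bounded, and then the $p_l$ are bounded. Thus $\Omega$ is compact. Let $H_0$ bound the norms of the gradient and Hessian of the polynomial $\Risk$ within distance $1$ of $\Omega$, and put $\eta_0=\min\{1/4,1/H_0\}$.

A step from $\Omega$ decreases the risk by at least $\frac\eta2\|\nabla\Risk\|^2$. Over any initial run of such steps, the total change in $\Psi_l$ is therefore at most $2\eta\le1/2$. By induction, the iterates never leave $\Omega$. On $\Omega$, the derivatives in the $c_l$ alone give
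\[
\|\nabla\Risk\|^2\ge4^{-L}\|\nabla\Phi\|^2\ge2\mu\,4^{-L}\big(\Risk-1/\tau_{N,L}\big).
\]
The excess risk contracts by the factor $1-\eta\mu4^{-L}$ at each step. The squared step length is at most $2\eta$ times the excess risk, so the parameters also converge exponentially fast.

\paragraph{Properties of the limit.}
Pascal's rule gives $\tau_{t,l}=\tau_{t-1,l}+\Delta\tau_{t-1,l-1}$. Thus \eqref{eq:ogd} is equivalent to
\[
\tau_{t,l}(\bw-\bw^l_t)=\tau_{t-1,l}(\bw-\bw^l_{t-1})+\Delta\bQ_t\,\tau_{t-1,l-1}(\bw-\bw^{l-1}_{t-1}).
\]
Unrolling gives \eqref{eq:trunc}, which proves (a).

For (b), it remains to check $\tau_{N,L}=(1+o(1))\exp_L(N/d)$. For fixed $L$ this holds term by term. In case (1) it holds uniformly in $L$ by dominated convergence, since $\pi_k\le(N/d)^k/k!$.

For (c), the definition of $\Omega$ and \eqref{eq:kappa} give $|c_l|\le2^L$ and $p_l^2\le2+L4^L$. For fixed $L$, all states and sensitivities on typical prompts are then polynomial in $d$. So $\log(N\Lambda)=O(\log d)$. \qed

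\paragraph{Proof of Corollary~\ref{cor}.}
Part (a) follows from the two theorems and the identity $\exp_L(\alpha)=e^\alpha\Pr(\mathrm{Poisson}(\alpha)\le L)$. For (b), consider any subsequence on which $L$ is a constant below $\alpha$. Theorem~\ref{thm:lower} and the Poisson lower tail bound give
\[
1/C\le\Pr(\mathrm{Poisson}(\alpha)\le L)\le e^{-(\alpha-L)^2/(2\alpha)} .
\]
Part (c) follows from $\exp_L(x)\sim x^L/L!$ as $x\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

\paragraph{Quadratic state.}
Accumulate $\bm\Sigma=\sum_t\bx_t\bx_t^\top$ and $\bm g=\sum_ty_t\bx_t$, and output $\bx_q^\top(\bI+\bm\Sigma)^{-1}\bm g$. On perturbed states, first take real parts and project $\bm\Sigma$ onto the positive semidefinite cone. This gives $\Lambda=\mathrm{poly}(d)$. The risk is $d^{-1}\E\operatorname{tr}(\bI+\bm\Sigma)^{-2}$. The kernel of $\bm\Sigma$ contributes $(1-N/d)_+$, and by the Marchenko--Pastur law the remaining eigenvalues contribute $o(1)$.

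\paragraph{Long prompts.}
For a segment $\sigma$ of $n$ examples, put
\[
\bm g_\sigma=\frac1n\sum_{t\in\sigma}y_t\bx_t,\qquad
\bQ_\sigma=\frac1n\sum_{t\in\sigma}\bQ_t .
\]
Then $\bw=\bm g_\sigma+\bQ_\sigma\bw$ and $\E\bQ_\sigma^2=\frac{d+1}n\bI$.

Let $B=\lceil d^\varepsilon\log^2d\rceil$. Split the coordinates into $B$ nearly equal groups, with coordinate projections $\Pi_1,\dots,\Pi_B$. Split the prompt into $L-1$ nearly equal parts. In the first part, use $1+B+B^2$ disjoint segments of a common length $n=\Theta(N/B^2)$. Their order is segment $0$ and then, for each $i\in[B]$, segment $i$ followed by segments $(i,1),\dots,(i,B)$. Consider
\[
\hat\bw=\sum_{i}\Pi_i\bm g_i+\sum_{i,j}\Pi_i\bQ_i\,\Pi_j\big(\bm g_{ij}+\bQ_{ij}\bm g_0\big).
\]

Two layers compute $\hat\bw$. The first holds $\bm g_0$, the current pair $(\Pi_i\bm g_i,\Pi_i\bQ_i)$ and the current pair $(\Pi_j\bm g_{ij},\Pi_j\bQ_{ij})$. It clears each register when needed, using position-dependent gates in $\{0,1\}$. This takes $O(d^2/B)$ coordinates. The second layer adds the corresponding term of $\hat\bw$ at the end of each segment.

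Substituting $\bm g_\sigma=\bw-\bQ_\sigma\bw$ gives
\[
\bw-\hat\bw=\sum_i\Pi_i\bQ_i\bm r_i,\qquad\bm r_i=\sum_j\Pi_j\bQ_{ij}\bQ_0\bw .
\]
The ranges of the $\Pi_j$ are orthogonal, and $\sum_j\E[\bQ_\sigma\Pi_j\bQ_\sigma]=\frac{d+1}n\bI$. So $\E\|\bm r_i\|^2=d(\frac{d+1}n)^2$. The $\bm r_i$ have a common law, and $\bm r_i$ is independent of $\bQ_i$. The same identity therefore gives $\E\|\bw-\hat\bw\|^2=d(\frac{d+1}n)^3$.

Each of the remaining $L-2$ layers reads the finished estimate $\hat\bw$ of the layer below. It averages $\hat\bw+(y_t-\bx_t^\top\hat\bw)\bx_t$ over the next part of the prompt, which multiplies the mean squared error by $O(d/N)$. The output is the inner product of the last estimate with $\bx_q$. Its risk is
\[
\Risk=O\big(B^6(d/N)^{L+1}\big)=O\big(d^{-\varepsilon}\log^{12}d\big)\,(d/N)^L=o\big(1/\exp_L(N/d)\big).
\]
All maps used are polynomials of bounded degree in the tokens and the real parts of the states, with bounded coefficients. Hence $\Lambda=\mathrm{poly}(d)$ and $s=O(d^2\log d/B)\le d^{2-\varepsilon}$ for large $d$. \qed

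\end{document}
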